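# Uniform Consistency of Center-Outward Lorenz and Kakwani Functions: an elementary convexity approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the uniform strong consistency of the empirical center-outward Lorenz and Kakwani functions of Hallin and Mordant (2022). Each estimator is read as the distribution function of the ranks under a weighted empirical measure. The continuous mapping theorem is then applied twice, once without the weights and once with them. The only fact needed about measure transportation is the uniqueness of the potential, which we deduce from Young's inequality.

**Keywords.** Center-outward quantiles, Lorenz functions, Measure transportation, Strong consistency.

## 1. Introduction

### 1.1 Lorenz functions and their estimation

A Lorenz function records how much of a mean is contributed by each member of a growing family of quantile regions. For random vectors, Hallin and Mordant (2022) use the center-outward regions, obtained by transporting the distribution to the unit ball. Their main statistical result, their Proposition 2, states that the resulting Lorenz and Kakwani functions are estimated uniformly and almost surely as soon as first moments are finite.

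Their proof calls on a Glivenko–Cantelli theorem for transport maps, which in turn rests on regularity theory for the Monge–Ampère equation. We prove the result from elementary facts about convex functions and weak convergence. The argument needs no regularity theory, convergence of transport plans, or bracketing, and it does not invoke McCann's theorem.

Two of the three estimators turn out to be consistent for all absolutely continuous distributions with finite means. For the third, the Lorenz function of $Y$ with respect to $X$, the law of $Y$ must not charge the quantile contours of $X$. This is automatic for the nonvanishing densities for which Hallin and Mordant introduce their quantile regions. Without such a condition, the statement is false.

### 1.2 Organisation of the paper

Section 2 reviews earlier proofs and credits the ideas we borrow. Section 3 proves uniqueness of the potential and defines the population concepts. Section 4 introduces the estimators and proves the main result, Proposition 2. Lorenz potential functions follow as a by-product (Section 4.3). Section 5 gives two examples that delimit the statements.

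## 2. A brief history of consistency proofs

Hallin and Mordant replace the empirical ranks in their estimators by population ranks, and then apply a bracketing argument. The replacement relies on the Glivenko–Cantelli theorem of Hallin et al. (2021). That theorem passes from the convergence of transport plans (McCann, 1995) to the convergence of potentials (del Barrio and Loubes, 2019). It also uses the continuity of the population map (Figalli, 2018; del Barrio et al., 2020), which is proved under local bounds on the density.

Other convergence theorems dispense with regularity. Deb and Sen (2023, Theorem 2.1) obtain mean convergence of the ranks at the observations from McCann's results. This does not cover evaluation at other points, which one of the three estimators requires. Segers (2022, Theorem 1.1) treats such points through the Fell topology on maximal cyclically monotone maps, with uniqueness of the limiting plan as an input. His is the closest result to Step 2 of our main proof; see also Ghosal and Sen (2022).

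Our ingredients have classical sources. Extracting convergent subsequences of potentials is standard for compact supports (Santambrogio, 2015, Theorem 1.52; Chernozhukov et al., 2017). The convergence of subgradients and the construction in Section 4.1 are from Rockafellar (1970, Section 24), and both are reproved below.

The statement of Proposition 1 is also known. It follows from McCann's uniqueness theorem (see Hallin et al., 2021, Section 2.1), whose proof refines a geometric lemma of Aleksandrov. We use instead the duality argument of Brenier (1991), comparing laws where he integrates potentials. A related way around integrability, by truncation, appears in Beiglböck and Schachermayer (2011). What we contribute is the short route from these ingredients to the result.

## 3. Center-outward potentials and Lorenz functions

### 3.1 Notation and classical facts

Let $\mathbb S_d$ be the open unit ball of $\mathbb R^d$. Let $\mathrm U_d$ be the law of $RS$, where $R$ and $S$ are independent and uniform on $[0,1]$ and on the unit sphere, respectively. On $\mathbb S_d$, this law has the same null sets as Lebesgue measure. Write $T\#\mu$ for the image of $\mu$ under $T$, and $\Rightarrow$ for weak convergence.

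Denote by $\Phi$ the set of convex $1$-Lipschitz functions on $\mathbb R^d$ that vanish at $0$. By the Arzelà–Ascoli theorem, $\Phi$ is compact for locally uniform convergence. Besides this and the strong law of large numbers, we use three textbook facts.

**(A) Convex functions** (Rockafellar, 1970, Theorems 10.4, 23.5, 25.1, 25.5). A finite convex function on an open convex set is locally Lipschitz and a.e. differentiable. Where it is differentiable, its gradient is its only subgradient. For $\varphi\in\Phi$, subgradients have norm at most one, and the conjugate $\varphi^*(v):=\sup_x\{v\cdot x-\varphi(x)\}$ satisfies Young's inequality
$$
\varphi(x)+\varphi^*(v)\ge v\cdot x. \tag{3.1}
$$
Equality holds if and only if $v\in\partial\varphi(x)$, or equivalently $x\in\partial\varphi^*(v)$.

**(B) Extended continuous mapping theorem** (Billingsley, 1968, Theorem 5.5, after normalising the measures). Let $\mu_n\Rightarrow\mu$ be finite measures and let $T_n,T$ be Borel maps between Euclidean spaces. Suppose that, for $\mu$-a.e. $x$, we have $T_n(x_n)\to T(x)$ whenever $x_n\to x$. Then $T_n\#\mu_n\Rightarrow T\#\mu$.

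**(C) Pólya's theorem.** Nondecreasing functions that converge pointwise on a compact interval to a continuous function converge uniformly.

### 3.2 Uniqueness of the potential

**Proposition 1.** *Let $X$ be an absolutely continuous random vector in $\mathbb R^d$. At most one $\varphi\in\Phi$ satisfies $\nabla\varphi(X)\sim\mathrm U_d$.*

*Proof.* Let $\varphi$ and $\chi$ be two such functions, and put $V:=\nabla\varphi(X)$ and $V':=\nabla\chi(X)$. By the equality case of (3.1), $\varphi^*(V)$ and $\chi^*(V')$ are a.s. finite. Both conjugates are therefore finite on a dense subset of $\mathbb S_d$, hence on all of $\mathbb S_d$ by convexity.

Let $k:=\chi^*-\varphi^*$ on $\mathbb S_d$. Inequality (3.1) and its equality case give, almost surely,
$$
k(V')\ \le\ \varphi(X)-\chi(X)\ \le\ k(V). \tag{3.2}
$$
The two ends have the same law. The nonnegative variable $\arctan k(V)-\arctan k(V')$ thus has mean zero, so equality holds a.s. throughout (3.2).

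Equality on the right means that $X\in\partial\chi^*(V)$. Since also $X\in\partial\varphi^*(V)$, and both conjugates are a.s. differentiable at $V$, we get $\nabla k(V)=0$ a.s. So $k$ is locally Lipschitz with zero gradient a.e. on $\mathbb S_d$, and is constant.

Finally, $\varphi(x)=\sup_{v\in\mathbb S_d}\{v\cdot x-\varphi^*(v)\}$ for every $x$. Indeed, "$\ge$" is (3.1), and for $w\in\partial\varphi(x)$ convexity gives
$$
tw\cdot x-\varphi^*(tw)\ \ge\ t\varphi(x)-(1-t)\varphi^*(0)\ \longrightarrow\ \varphi(x)\qquad\text{as }t\uparrow1 .
$$
The same formula holds for $\chi$. Hence $\varphi-\chi$ is constant, and it vanishes at $0$. ∎

### 3.3 Center-outward Lorenz and Kakwani functions

From now on, $X$ and $Y$ are absolutely continuous random vectors with finite first moments, and $X$ has dimension $d$.

**Definition 1.** Call *potential of $X$* the function $\varphi$ of Proposition 1, and *center-outward distribution function of $X$* its a.e. defined gradient $F:=\nabla\varphi$.

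This is the $\mathbf F_{\mathbf X\pm}$ of Hallin and Mordant. Their potential is a supremum of affine functions with slopes in $\mathbb S_d$, so it lies in $\Phi$ up to a constant. Its existence is also reproved in Step 2 below.

**Definition 2.** For $0\le u\le1$, call
$$
\begin{aligned}
L_X(u)&:=\mathbb E\big[X\,\mathbf 1\{\|F(X)\|\le u\}\big],\\
L_{Y/X}(u)&:=\mathbb E\big[Y\,\mathbf 1\{\|F(Y)\|\le u\}\big],\\
K_{Y/X}(u)&:=\mathbb E\big[Y\,\mathbf 1\{\|F(X)\|\le u\}\big]
\end{aligned}
$$
the *Lorenz function of $X$* and the *Lorenz* and *Kakwani functions of $Y$ with respect to $X$*. The second requires $Y$ to have dimension $d$. Dividing by $u$ gives the *conditional* versions.

Hallin and Mordant describe the quantile region of order $u$ as the image of the ball of radius $u$ under the quantile map $\partial\varphi^*$. By (A), and up to a Lebesgue null set, this image is $\{\|F\|\le u\}$ for the closed ball and $\{\|F\|<u\}$ for the open ball. In Proposition 2 the contours $\{\|F\|=u\}$ carry no mass, so the choice does not matter.

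## 4. Estimation

Let $(X_i,Y_i)$, $i\ge1$, be independent copies of $(X,Y)$. The estimators use the first $n$ of them.

### 4.1 Empirical potentials and distribution functions

For each $n$, fix a grid of $n$ points in the closed unit ball, and assume that its empirical measure converges weakly to $\mathrm U_d$.

The grid is *regular* if it is built as follows. Write $n=n_Rn_S+n_0$, with $0\le n_0\le\min(n_R,n_S)$ and $n_R\to\infty$. Take $n_S$ distinct unit vectors whose empirical measure converges weakly to the law of $S$. Multiply each by the radii $j/(n_R+1)$, $1\le j\le n_R$, and add $n_0$ copies of the origin.

Label the gridpoints $G_1,\dots,G_n$ so as to minimise $\sum_i\|X_i-G_i\|^2$, that is, to maximise $\sum_iG_i\cdot X_i$.

**Definition 3.** Call *empirical potential* any $\varphi_n\in\Phi$ with $G_i\in\partial\varphi_n(X_i)$ for all $i\le n$. Call *empirical center-outward distribution function* any Borel selection $F_n$ of such a $\partial\varphi_n$ with $F_n(X_i)=G_i$.

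Empirical potentials exist. To see this, let
$$
f(x):=\sup\Big\{\sum_{j=0}^{m-1}G_{i_j}\cdot(X_{i_{j+1}}-X_{i_j})+G_{i_m}\cdot(x-X_{i_m})\Big\},
$$
where the supremum runs over all finite sequences $i_0,\dots,i_m$ in $\{1,\dots,n\}$. By optimality of the labelling, a simple cycle in the sequence contributes at most zero and can be deleted. So $f$ is a finite maximum of affine functions with slopes in the grid. Appending $i$ to a sequence shows that $f(x)\ge f(X_i)+G_i\cdot(x-X_i)$. Thus $f-f(0)$ is an empirical potential.

The smooth interpolation that Hallin and Mordant use to define their estimators falls under Definition 3. It is the gradient of a Moreau envelope $\inf_{z\in\mathbb R^d}\{g(x-z)+\|z\|^2/(2\epsilon)\}$, where $g$ is a maximum of affine functions with slopes in the grid. Such an envelope is convex and inherits the Lipschitz constant of $g$.

### 4.2 Estimation of Lorenz and Kakwani functions

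The three functions of Definition 2 and their estimators share the form
$$
H(u)=\mathbb E\big[W\,\mathbf 1\{\|F(Z)\|\le u\}\big],\qquad
\hat H_n(u)=\frac1n\sum_{i=1}^nW_i\,\mathbf 1\{\|F_n(Z_i)\|\le u\}. \tag{4.1}
$$
Here $(Z,W)$ is $(X,X)$ for $L_X$, $(Y,Y)$ for $L_{Y/X}$, and $(X,Y)$ for $K_{Y/X}$. On a regular grid, the conditional function $H(u)/u$ is estimated by $\hat H_n(u)/p_n(u)$, where
$$
p_n(u):=\big(n_0+n_S\lfloor u(n_R+1)\rfloor\big)/n .
$$

For $L_{Y/X}$ only, we assume that
$$
\mathrm P\big[\|F(Y)\|=u\big]=0\qquad\text{for all }u\in[0,1]. \tag{4.2}
$$
Since $\|F(X)\|$ is uniform on $[0,1]$, this holds whenever $\mathrm P_Y\ll\mathrm P_X$. In particular, it holds for every absolutely continuous $Y$ if $X$ has a nonvanishing density.

**Proposition 2** (Hallin and Mordant, 2022, Proposition 2). *Let $H$ be $L_X$, $K_{Y/X}$ or, under (4.2), $L_{Y/X}$. With probability one, for every choice of the $F_n$:*

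*(i) $\hat H_n\to H$ uniformly on $[0,1]$;*

*(ii) for regular grids, $\hat H_n(u)/p_n(u)\to H(u)/u$ uniformly on $[\varepsilon,1]$, for every $\varepsilon>0$.*

*Proof.* Taking components, and then positive and negative parts, we may assume that $W$ is real and nonnegative.

*Step 1: the sample.* Define
$$
\mathrm P_n:=\frac1n\sum_{i=1}^n\delta_{X_i},\qquad
\mu_n:=\frac1n\sum_{i=1}^nW_i\,\delta_{Z_i},\qquad
\mu(A):=\mathbb E\big[W\,\mathbf 1\{Z\in A\}\big].
$$
The measure $\mu$ is finite and absolutely continuous. Apply the strong law to the masses of the whole space and of the orthants with rational corners. This gives $\mathrm P_n\Rightarrow\mathrm P_X$ and $\mu_n\Rightarrow\mu$ almost surely. Fix such an outcome; the rest of the proof is deterministic.

*Step 2: the ranks without weights.* Suppose that $\varphi_n\to\chi\in\Phi$ locally uniformly along a subsequence. Along that subsequence,
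$$
F_n(x_n)\to\nabla\chi(x)\quad\text{whenever }x_n\to x\text{ and }\chi\text{ is differentiable at }x. \tag{4.3}
$$
Indeed, $F_n(x_n)$ is bounded. Passing to the limit in $\varphi_n(y)\ge\varphi_n(x_n)+F_n(x_n)\cdot(y-x_n)$ shows that each of its cluster points is a subgradient of $\chi$ at $x$.

By (B), $F_n\#\mathrm P_n\Rightarrow\nabla\chi\#\mathrm P_X$ along the subsequence. But $F_n\#\mathrm P_n$ is the empirical measure of the grid, so $\nabla\chi\#\mathrm P_X=\mathrm U_d$. Proposition 1 then gives $\chi=\varphi$. Since $\Phi$ is compact, the whole sequence $\varphi_n$ converges to $\varphi$. Thus (4.3) holds along the whole sequence, with limit $F(x)$.

*Step 3: the ranks with weights.* By (B) again, $\|F_n\|\#\mu_n\Rightarrow\|F\|\#\mu$. These measures on the line have distribution functions $\hat H_n$ and $H$. The limit has no atoms, because $\|F(X)\|$ is uniform when $Z=X$, and by (4.2) when $Z=Y$. So $H$ is continuous and $\hat H_n\to H$ pointwise. Now (C) yields (i).

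*Step 4: the conditional functions.* We have
$$
n\,(p_n(u)-u)=(1-u)\,n_0+n_S\big(\lfloor u(n_R+1)\rfloor-un_R\big),
$$
and the last parenthesis lies in $(u-1,u]$. Since $n_0\le n_S$, it follows that $|p_n(u)-u|\le n_S/n\le1/n_R\to0$. As $H$ is bounded, (ii) follows from (i). ∎

**Remark 1.** If (4.2) fails, Step 3 still gives uniform convergence on every compact interval that contains no atom of $\|F(Y)\|$.

**Remark 2.** Independence is used only in Step 1, where the ergodic theorem would do as well. Proposition 2 therefore extends to stationary ergodic sequences in which the $X_i$ are a.s. distinct.

### 4.3 Estimation of Lorenz potential functions

Step 2 also handles the potential functions in Proposition 3 of Hallin and Mordant. Nothing above depends on this subsection.

Take a regular grid, let $Y$ have dimension $d$, and use subscripts to distinguish the objects attached to $X$ and to $Y$. Put $\psi_X:=\varphi_X^*-\varphi_X^*(0)$. Let $\hat\psi_X$ be any finite convex function on $\mathbb R^d$ with $\hat\psi_X(0)=0$ and $X_i\in\partial\hat\psi_X(G_i)$ for all $i\le n$. The piecewise affine estimator of Hallin and Mordant, normalised at the origin, is one such function. Define $\psi_Y$ and $\hat\psi_Y$ likewise.

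With $r_n(u):=\lfloor u(n_R+1)\rfloor/(n_R+1)$, and with sums over the $i$ such that $\|G_i\|=r_n(u)$, set
$$
\begin{aligned}
\Lambda_X(u)&:=\mathbb E\,\psi_X(uS), &\hat\Lambda_X(u)&:=\frac1{n_S}\sum_i\hat\psi_X(G_i),\\
\Lambda_{Y/X}(u)&:=\mathbb E\,\psi_Y\big(F_Y(\nabla\psi_X(uS))\big), &\hat\Lambda_{Y/X}(u)&:=\frac1{n_S}\sum_i\hat\psi_Y\big(F_{Y,n}(X_i)\big).
\end{aligned}
$$
The function $\Lambda_{Y/X}$ evaluates gradients on null sets, so its definition needs some regularity. When considering it, we assume that $\psi_X$ is differentiable on $\mathbb S_d\setminus\{0\}$, and that $\varphi_Y$ is everywhere differentiable with gradient in $\mathbb S_d$. This holds for densities on $\mathbb R^d$ that are locally bounded away from zero and infinity (Figalli, 2018).

**Proposition 3.** *With probability one, for every $\varepsilon>0$, $\hat\Lambda_X\to\Lambda_X$ uniformly on $[0,1-\varepsilon]$ and $\hat\Lambda_{Y/X}\to\Lambda_{Y/X}$ uniformly on $[\varepsilon,1-\varepsilon]$.*

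*Proof.* Let $f_n(x):=\max_{\|v\|\le1}\{v\cdot x-\hat\psi_X(v)\}$. At $x=X_i$ the maximum is attained at $G_i$, so $\varphi_n:=f_n-f_n(0)$ is an empirical potential. By Step 2, $\varphi_n\to\varphi_X$ locally uniformly. Conjugating back gives $\hat\psi_X=\varphi_n^*-\varphi_n^*(0)$ on $\mathbb S_d$.

Fix $0<r<r'<1$. By (3.1), $\varphi_X(x)\ge r'\|x\|-\max_{\|v\|=r'}\varphi_X^*(v)$. So for some $M$ and all large $n$, both $\varphi_X$ and $\varphi_n$ exceed $r\|x\|$ on the sphere $\|x\|=M$, and by convexity beyond it. For $\|v\|\le r$, the suprema defining their conjugates can then be restricted to $\|x\|\le M$. Hence $\hat\psi_X\to\psi_X$ locally uniformly on $\mathbb S_d$, and the same holds for $Y$.

Let $u_n\to u<1$. The empirical measure of the $n_S$ directions, scaled by $r_n(u_n)$, converges weakly to the law of $uS$. The integral of $\hat\psi_X$ against it is $\hat\Lambda_X(u_n)$; both vanish if $r_n(u_n)=0$. So (B) gives $\hat\Lambda_X(u_n)\to\Lambda_X(u)$. Convergence along all such sequences implies uniform convergence on $[0,1-\varepsilon]$.

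For the second claim, let $Q_n$ be a Borel selection of $\partial\hat\psi_X$ with $Q_n(G_i)=X_i$ whenever $G_i\ne0$. The $\hat\psi_X$ are convex and locally uniformly bounded on $\mathbb S_d$, so the $Q_n$ are locally uniformly bounded too. The argument for (4.3) then gives $Q_n(v_n)\to\nabla\psi_X(v)$ whenever $v_n\to v\in\mathbb S_d\setminus\{0\}$. Consequently,
$$
\hat\psi_Y\big(F_{Y,n}(Q_n(v_n))\big)\to\psi_Y\big(F_Y(\nabla\psi_X(v))\big).
$$
These functions thus converge locally uniformly on $\mathbb S_d\setminus\{0\}$, and we conclude as before for $0<u<1$. ∎

## 5. Two examples

Both examples use $d=1$, independent $X$ and $Y$, and the regular grid with $n_S=2$ and $n_0\in\{0,1\}$.

### 5.1 Mass on a quantile contour

Condition (4.2) cannot be dropped. Let $X$ be uniform on $(0,1)$ and $Y$ uniform on $(2,3)$. Then $F(Y)=1$, so $L_{Y/X}(u)=0$ for all $u<1$. The interpolation of Hallin and Mordant has norm at most $u_n:=n_R/(n_R+1)$. At $u_n$, their estimator therefore equals the sample mean of the $Y_i$, and the uniform error is at least $2$ for every $n$.

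More generally, suppose that $L_{Y/X}$ is defined through the open regions $\{\|F\|<u\}$. The estimators are right-continuous and equal the sample mean at $u=1$. A uniform limit must then be right-continuous and equal $\mathbb EY$ at $u=1$. This forces $\mathbb E[Y\,\mathbf 1\{\|F(Y)\|=u\}]=0$ for all $u\in[0,1]$. With that convention, (4.2) is therefore also necessary whenever $Y$ has a positive component, such as an income.

### 5.2 Potential functions near the origin

The second claim of Proposition 3 cannot be extended to $[0,1-\varepsilon]$, the interval stated by Hallin and Mordant. Let $X\sim\mathcal N(1,1)$ and $Y\sim\mathcal N(0,1)$. As $u\downarrow0$, $\Lambda_{Y/X}(u)$ tends to $\psi_Y(F_Y(1))>0$. For even $n$ and $u<1/(n_R+1)$, however, the sum defining $\hat\Lambda_{Y/X}(u)$ is empty.
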